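# Blind Tensor Ensembles: Consistent Classification from Projections Independent of the Label

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor Ensemble Classifier (TEC) of Li, Karim and Maiti trains classifiers separately on mode-wise random projections and takes a vote. Its consistency theory assumes that projection preserves the Bayes risk. We ask whether such a vote can be consistent when *every projection is independent of the label*. This happens already for noiseless data of CP rank two, and it forces every voter to have error exactly $1/2$.

The answer is yes. Let each voter see one number per tensor, obtained from a Gaussian rank-one projection. With a suitable base rule, a majority of polynomially many voters is universally consistent on bounded tensors and attains the minimax rate for Hölder regression functions. For an arbitrary law of projections, a universally consistent vote exists if and only if no finite set of nonzero tensors meets the kernel of almost every projection. This rests on a new approximation theorem: sums of ridge functions are dense in $L^p$, $0<p<1$, exactly when their directions cannot be covered by finitely many hyperplanes. We also show that $b$ uninformed voters have risk at least of order $\sqrt{\log b/b}$, and that this order is sharp.

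## 1 Introduction

Large tensors are conveniently compressed one mode at a time. Li, Karim and Maiti (2021) build a classifier on this operation. They draw several mode-wise Gaussian projections, fit a support tensor machine to each projected sample, and let the fitted machines vote. The machines can be trained in parallel, and none of them handles a full-size tensor.

The analysis of TEC follows Cannings and Samworth (2017). The excess risk of a majority vote is at most twice that of an average voter, so it is enough for each voter to be good. To this end Li, Karim and Maiti let the projected dimensions grow with the sample size and assume that projection leaves the Bayes risk unchanged (their assumption AS.8).

For tensors this assumption can fail completely. If two class distributions differ, the Cramér–Wold theorem says that some one-dimensional projection distinguishes them. Mode-wise projections have no such property. For instance, none of them can tell a random rotation matrix from a random orthogonal matrix of determinant $-1$ once the first mode has been shortened. Every voter is then a fair coin, however much data it receives. We ask whether the *majority* can nevertheless be right.

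**Our contribution:** We determine when the architecture of TEC can be universally consistent, allowing the base rule to be chosen.

1. We give a necessary and sufficient condition on the law of the projections. Under this condition a vote can reproduce any learning algorithm with a continuous score, away from its decision boundary. Mode-wise Gaussian projections of every size satisfy the condition.
2. With all projected dimensions equal to one, we construct an ensemble of polynomial size that is universally consistent and rate optimal. Nothing is assumed about the Bayes risk after projection.
3. When the projections are independent of the label, we prove a lower bound of order $\sqrt{\log b/b}$ on the risk of $b$ voters. For matrices we prove a matching upper bound.
4. We characterize the sets of directions whose ridge functions span a dense subspace of $L^p$ for $p<1$. The condition is much weaker than the classical one for uniform approximation.

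**Outline:** Section 2 reviews earlier work. Section 3 sets up the problem and explains the main device. Section 4 gives the algorithm, and Section 5 states the theorems. Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

Cannings and Samworth (2017) compare a random projection ensemble with the Bayes classifier under the assumption that some projection preserves the Bayes rule. Li, Karim and Maiti (2021) assume that all projections preserve the Bayes risk. Both arguments pass through the factor-two inequality above, which gives only the trivial bound in our setting. Boutin and Coupkova (2021) approach the Bayes risk with one-dimensional projections, but they first expand the full observation into polynomial features.

Voting is known to turn some inconsistent rules into consistent ones, such as subsampled nearest neighbour rules (Biau, Devroye and Lugosi, 2008). Those voters see the whole test point. It is also known that suitably dependent errors can make a majority far better than its members (Kuncheva et al., 2003). Our problem is to *learn* such a pattern of errors when no member can beat chance.

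A ridge function has the form $x\mapsto\varphi(\langle w,x\rangle)$. Those with $w\in\Omega$ span a dense space for uniform convergence on compact sets if and only if no nonzero homogeneous polynomial vanishes on $\Omega$ (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Cuesta-Albertos, Fraiman and Ransford (2007) give the corresponding form of the Cramér–Wold theorem. Rank-one tensors fail this test because their $2\times2$ minors vanish, and Proposition 1 below is an instance of this known obstruction. We are not aware of an earlier characterization for $p<1$ or for convergence in measure.

Our basic device comes from Menshov's work on trigonometric series. One multiplies a wave by a rapidly oscillating polynomial that has mean zero but is close to one on most of the circle. We use it in the form of the "special products" of Kozma and Olevskiĭ (2001, Sections 2.2 and 3.2). What we add is that this device passes from a cone of frequencies to its tangent spaces, and that it can be iterated until only linear spaces remain. The individual voters resemble random Fourier features (Rahimi and Recht, 2007). The necessity proof in Theorem 2 is the parity argument of Minsky and Papert (1969); see also Aspnes et al. (1994).

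## 3 Methodology

### 3.1 Notations and Tensor Algebra

We identify $\mathbb R^{I_1\times\cdots\times I_d}$ with Euclidean space $\mathbb R^N$, where $N=\prod_jI_j$. Its closed unit ball is $\mathbf B$. The list $(I_1,\dots,I_d)$ is the *format*. Hyperplanes pass through the origin, and "rank one" includes zero.

A *projection* is any linear map $\mathscr A:\mathbb R^N\to\mathbb R^q$. It is *mode-wise* if there are matrices $\mathbf A^{(j)}\in\mathbb R^{P_j\times I_j}$ such that

$$\mathscr A\Big(\sum_k\mathbf x_k^{(1)}\otimes\cdots\otimes\mathbf x_k^{(d)}\Big)=\sum_k\mathbf A^{(1)}\mathbf x_k^{(1)}\otimes\cdots\otimes\mathbf A^{(d)}\mathbf x_k^{(d)}.$$

It is *Gaussian* if all entries of these matrices are independent standard normal variables. When every $P_j=1$, the output is a single number $\langle\mathbf a_1\otimes\cdots\otimes\mathbf a_d,\mathscr X\rangle$.

### 3.2 Voting Ensembles

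The training set $T_n=\{(\mathscr X_i,y_i)\}_{i\le n}$ and the test pair $(\mathscr X,y)$ are i.i.d. in $\mathbf B\times\{\pm1\}$. Write $T_n^{\mathscr A}=\{(\mathscr A\mathscr X_i,y_i)\}_{i\le n}$.

Draw projections $\mathscr A_1,\dots,\mathscr A_b$ from a law $\nu$, private uniform variables $\omega_1,\dots,\omega_b$, and one uniform angle $U\in[0,2\pi)$. These are independent of each other and of the data. A *base rule* is a measurable function $v$ with values $\pm1$. For odd $b$, put

$$v_m(\mathscr X)=v(\mathscr A_m,T_n^{\mathscr A_m},\mathscr A_m\mathscr X,U,\omega_m),\qquad e_{n,b}(\mathscr X)=\operatorname{Sign}\sum_{m=1}^bv_m(\mathscr X).$$

This is the architecture of TEC with voting threshold zero and a common seed $U$. Proposition 3 removes the seed from our Gaussian construction.

The risk $\mathcal R(e_{n,b})$ is the probability of misclassification over all sources of randomness, and $\mathcal R^*$ is the Bayes risk of the unprojected problem. A sequence of ensembles is *universally consistent* if its risk tends to $\mathcal R^*$ for every distribution on $\mathbf B\times\{\pm1\}$.

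### 3.3 A Problem That No Projection Sees

Let $2\le r\le\min(I_1,I_2)$, and let $\mathbf G$ be Haar distributed on the orthogonal group $O(r)$. Pad its columns $\mathbf g_k$ with zeros to length $I_1$. The *orientation problem* is

$$\mathscr X=r^{-1/2}\sum_{k=1}^r\mathbf g_k\otimes\mathbf e_k\otimes\mathbf e_1\otimes\cdots\otimes\mathbf e_1,\qquad y=\det\mathbf G.$$

The tensors have norm one and CP rank $r$. The classes have disjoint compact supports, so $\mathcal R^*=0$.

**Proposition 1.** *In the orientation problem, $\mathscr A\mathscr X$ is independent of $y$ for every mode-wise projection with $P_1<r$. Every voter using such a projection has risk $1/2$. If $F$ is a finite sum of bounded functions of such projections and $\ell$ is convex, then $\mathbb E\,\ell(yF(\mathscr X))\ge\ell(0)$.*

In particular, even a jointly trained weighted sum cannot beat the zero function in hinge or squared hinge risk.

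### 3.4 Wave Sums

Write $\chi_w(z)=e^{\mathrm i\langle w,z\rangle}$. A *wave sum* is a function

$$F(z,u)=\sum_{l=1}^Mc_l\,e^{\mathrm ik_lu}\chi_{w_l}(z),\qquad c_l\in\mathbb C\setminus\{0\},\quad k_l\in\mathbb Z.\tag{1}$$

The $w_l$ are its *frequencies*. It has *size at most* $s$ if $M\le s$ and, for all $l$, $|c_l|\le1$, $|k_l|\le s$ and $\|w_l\|\le s$. For $0<p<1$ we measure errors on a compact set $Z$ by

$$\Delta_p(F)=\sup_{z\in Z}\mathbb E\,|F(z,U)|^p.$$

This quantity is subadditive.

The case of $2\times2$ matrices shows the idea. The frequency of $e^{\mathrm i\operatorname{tr}\mathscr X}$ is the identity matrix, which has rank two. However,

$$w(t)=\begin{pmatrix}1&1/t\\ t&1\end{pmatrix}$$

has rank one for every $t\ne0$. Let $\Phi_J(\theta)=\sum_{|k|<J}(1-|k|/J)e^{\mathrm ik\theta}$ be the Fejér kernel. As $\lambda\to\infty$,

$$-\sum_{0<|k|<J}\Big(1-\frac{|k|}J\Big)e^{\mathrm ikU}\chi_{w(k\lambda)}(\mathscr X)=e^{\mathrm i\operatorname{tr}\mathscr X}\big[1-\Phi_J(U+\lambda\mathscr X_{21})\big]+o(1).$$

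For large $J$ the bracket is usually close to one, although its mean is zero. So rank-one waves usually reproduce a rank-two wave, at the cost of rare large errors. A convex loss is sensitive to the size of those errors. The misclassification rate only counts how often they occur.

## 4 Model Estimation

We apply this device to the classical kernel score

$$S_h(\mathscr X)=\sum_{i=1}^ny_iK_h(\mathscr X-\mathscr X_i),\qquad K_h(z)=\min\{1,(2-\|z\|/h)_+\}.$$

**Proposition 2.** *There is a constant $C$, depending only on the format, with the following property. For $n\ge2$ and $h\in[1/n,1]$ there is a wave sum $\widetilde K$ with rank-one frequencies and size at most $n^C$ such that $\Delta_{1/3}(\widetilde K-K_h)\le1/(4n^2)$ on $2\mathbf B$.*

The construction in Appendix A.5 is explicit and does not use the data. Write $\widetilde K$ in the form (1), let $W=\mathbf a_1\otimes\cdots\otimes\mathbf a_d$ have standard Gaussian factors, and set

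$$\Lambda_0=\sum_l|c_l|,\qquad\rho_0=\frac1{8n^2\Lambda_0},\qquad\kappa_l=\mathbb P\{\operatorname{dist}(w_l,\mathbb RW)\le\rho_0\},\qquad\kappa=\min_l\kappa_l.$$

**Algorithm 1 (Training).** Each voter does the following independently.

1. Draw $W$ and receive the pairs $(\langle W,\mathscr X_i\rangle,y_i)$.
2. Draw $l$ with probability $|c_l|/\Lambda_0$, and draw $\theta$ uniformly from $[-1,1]$.
3. Put $t=\langle w_l,W\rangle/\|W\|^2$.
4. If $\|w_l-tW\|>\rho_0$, put $\hat\alpha=0$. Otherwise put
$$\hat\alpha=\frac\kappa{\kappa_l}\frac{c_l}{|c_l|}e^{\mathrm ik_lU}\cdot\frac1n\sum_{i=1}^ny_ie^{-\mathrm it\langle W,\mathscr X_i\rangle}.$$

**Algorithm 2 (Prediction).** Each voter reports $\operatorname{Sign}\big(\operatorname{Re}[\hat\alpha e^{\mathrm it\langle W,\mathscr X\rangle}]-\theta\big)$. Output the majority.

### 4.1 Choice of Parameters

The projected dimensions are $P_j=1$ for every sample size and every CP rank. A voter given a larger Gaussian projection can use its first entry. Theorem 3 specifies $h$ and $b$.

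## 5 Statistical Property of the Ensemble

We use three conditions, each only where it is named. Let $f^*(x)=\mathbb E[y\mid\mathscr X=x]$.

- **AS.1** There is no finite set of nonzero tensors $V_1,\dots,V_s$ such that $\nu$-almost every $\mathscr A$ annihilates at least one $V_i$.
- **AS.2** For some $\beta\in(0,1]$, we have $|f^*(x)-f^*(x')|\le C_1\|x-x'\|^\beta$ on the support of $\mathscr X$.
- **AS.3** For some $D\ge1$ and all $h\in(0,1]$, that support is covered by at most $C_2h^{-D}$ sets of diameter at most $h$.

Mode-wise Gaussian projections satisfy AS.1, since for $V\ne0$ the first entry of $\mathscr AV$ is a nonzero polynomial in Gaussian variables. Any law supported on finitely many non-injective maps violates it. Examples are coordinate subsampling and dimension reduction by matrices with entries $\pm1$.

Tensors with $r$ bounded CP terms satisfy AS.3 with $D=r(\sum_jI_j-d+1)$, because they form a Lipschitz image of a product of intervals and spheres.

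### 5.1 Approximation by Ridge Functions

**Theorem 1.** *Let $\Omega\subset\mathbb R^N$ and $0<p<1$. Let $\mathcal M(\Omega)$ be the span of the continuous ridge functions with directions in $\Omega$. The following are equivalent.*

*(a) $\Omega$ is not contained in a finite union of hyperplanes.*

*(b) For every compact $Z\subset\mathbb R^N$, continuous $f:Z\to\mathbb C$ and $\epsilon>0$, some wave sum $F$ with frequencies in $\mathbb R\Omega$ satisfies $\Delta_p(F-f)\le\epsilon$.*

*(c) $\mathcal M(\Omega)$ is dense in $L^p(\mu)$ for every finite Borel measure $\mu$ on $\mathbf B$.*

*(d) $\mathcal M(\Omega)$ is dense among measurable functions on $\mathbf B$ for convergence in Lebesgue measure.*

The proof is in Appendix A.3. The range $p<1$ is sharp. Suppose a nonzero homogeneous polynomial $Q$ vanishes on $\Omega$, and let $\varphi\ne0$ be a test function supported inside $\mathbf B$. Then $Q(\partial)\varphi$ is nonzero and orthogonal to $\mathcal M(\Omega)$, so density fails in $L^1$.

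### 5.2 Risk of Ensemble Classifier

**Theorem 2.** *For any law $\nu$ of projections, the following are equivalent.*

*(a) AS.1 holds.*

*(b) Let $n\ge1$ and $\eta,\delta>0$, and let $g(T_n,\mathscr X)$ be a continuous real function on $(\mathbf B\times\{\pm1\})^n\times\mathbf B$. There is an ensemble that outputs $\operatorname{Sign}g$ with probability at least $1-\delta$ on every fixed input with $|g|\ge\eta$.*

*(c) There is a universally consistent sequence of ensembles.*

*If AS.1 fails because of $s$ tensors, there is a distribution with $\mathcal R^*=0$ on which every ensemble has risk at least $2^{-s}$.*

The proof is in Appendix A.4. Part (b) applies, for example, to a Gaussian-kernel support vector machine without offset trained on the full tensors.

### 5.3 Convergence of Risk

Theorem 2 does not bound the number of voters. For Gaussian projections, polynomially many suffice.

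**Theorem 3.** *There is a constant $C$, depending only on the format, such that the following holds for $n\ge2$, $h\in[1/n,1]$ and odd $b\ge n^C$. On every input with $|S_h|\ge1$, Algorithms 1 and 2 output $\operatorname{Sign}S_h$ with probability at least $1-1/n$. Moreover:*

*(i) If $h\to0$ and $nh^N\to\infty$, the ensemble is universally consistent.*

*(ii) Under AS.2 and AS.3, the choice $h=n^{-1/(2\beta+D)}$ gives*

$$\mathcal R(e_{n,b})-\mathcal R^*\le\big(1+2C_1+3\sqrt{C_2}\big)\,n^{-\beta/(2\beta+D)}.$$

This is the minimax rate for $\beta$-Hölder regression functions on a $D$-dimensional cube, even among classifiers that see the unprojected data (Yang, 1999; Audibert and Tsybakov, 2007). On the orientation problem, every voter has risk exactly $1/2$ for every $n$, while the risk of the majority tends to zero.

**Proposition 3.** *Conclusions (i) and (ii), with a larger constant in (ii), also hold for a base rule that does not use $U$.*

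The voters then share only the training labels. Both results are proved in Appendix A.6.

### 5.4 Price for Uninformative Projections

**Theorem 4.** *Let $b\ge3$ be odd.*

*(i) On the orientation problem, for every law of mode-wise projections with $P_1<r$, every base rule and every $n$,*

$$\mathcal R(e_{n,b})\ge\frac1{12}\sqrt{\frac{\log b}b}.$$

*(ii) Let $d=2$ and $\min(I_1,I_2)\le2\min(P_1,P_2)$. Fix a distribution whose classes have disjoint compact supports. There is a constant $C'$ such that, for each $b$, some law of mode-wise projections and some base rule have risk at most $C'\sqrt{\log b/b}$.*

The proof is in Appendix A.7. In both parts the law and the rule may depend on the distribution and on $b$, so the theorem isolates the cost of having finitely many voters.

For the $r\times r$ orientation problem with $r/2\le P_1=P_2<r$, the optimal risk is therefore $\Theta(\sqrt{\log b/b})$. This range contains the choice $P_j=\lfloor0.7I_j\rfloor$ recommended for TEC.

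## 6 Conclusion

A vote over mode-wise projections can learn a label that is independent of every one of them. The only obstruction to universal consistency is a finite set of directions, one of which is always lost. Gaussian projections have no such set, and one number per tensor is enough for each voter.

These results concern what the architecture can achieve. Our voters are not support tensor machines, and we make no consistency claim for the original base rule of TEC. The exponent in Theorem 3 is large and grows with the format, so the construction is not a practical replacement for TEC. The best exponent for Gaussian projections remains to be determined.

## A Appendix

### A.1 Useful lemmas

Throughout, $Z$ is a compact set on which $\|z\|\le R$. The Fejér kernel is nonnegative, has mean one, and satisfies $\Phi_J(\theta)\le\pi^2/(J\theta^2)$ for $0<|\theta|\le\pi$. Hence

$$\mathbb E\,\Phi_J(U)^{1/3}\le3J^{-1/3},\qquad\lim_{J\to\infty}\mathbb E\,\Phi_J(U)^p=0\quad(0<p<1).\tag{2}$$

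The first bound follows by integration. The limit holds because $\Phi_J(U)^p$ tends to zero almost surely and is bounded in $L^{1/p}$.

**Lemma 1 (Correction step).** *For vectors $\xi,W,w_k$ and $\lambda>0$, the wave sum*

$$F(z,u)=-\sum_{0<|k|<J}(1-|k|/J)e^{\mathrm iku}\chi_{w_k}(z)$$

*satisfies*

$$\Delta_p(F-\chi_\xi)\le\mathbb E\,\Phi_J(U)^p+\Big(R\sum_{0<|k|<J}\|w_k-\xi-k\lambda W\|\Big)^p.$$

*Proof.* Replacing each $w_k$ by $\xi+k\lambda W$ changes $F$ by at most $R\sum_k\|w_k-\xi-k\lambda W\|$. It turns $F$ into $\chi_\xi(z)[1-\Phi_J(u+\lambda\langle W,z\rangle)]$. For each $z$, the angle $U+\lambda\langle W,z\rangle$ is uniform. ∎

**Lemma 2 (From waves to votes).** *Let $F$ be as in (1), let $\Lambda=\sum_l|c_l|>0$, and let $0<\rho\le1/(4\Lambda R)$. Consider a random index $l$ and a random matrix $A$, possibly dependent, such that $l$ has law $|c_l|/\Lambda$. Suppose that*

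$$\kappa_l=\mathbb P\{\operatorname{dist}(w_l,\operatorname{row}A)\le\rho\mid l\}\ge\kappa>0\quad\text{for all }l.$$

*There is a randomized vote depending only on $(A,Az,U)$ with the following property. For $z\in Z$ and real $g$ with $|g|\ge1$, the majority of $b$ copies, independent given $U$, differs from $\operatorname{Sign}g$ with probability at most*

$$\mathbb P\{|F(z,U)-g|>1/4\}+\exp\big(-b\kappa^2/(8\Lambda^2)\big).\tag{3}$$

*The first term is at most $2\,\mathbb E|F(z,U)-g|^{1/3}$. The angle $U$ need not be uniform.*

*Proof.* Given $A$, the voter draws $l$ from its conditional law and $\theta$ uniformly from $[-1,1]$. With $A^+$ the pseudoinverse, it computes

$$\sigma=\frac\kappa{\kappa_l}\,\mathbb I\{\operatorname{dist}(w_l,\operatorname{row}A)\le\rho\}\operatorname{Re}\Big[\frac{c_l}{|c_l|}e^{\mathrm ik_lU}\chi_{w_l}(A^+Az)\Big]\in[-1,1].$$

It votes $\operatorname{Sign}(\sigma-\theta)$, which has conditional mean $\sigma$.

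The matrix $A^+A$ is the orthogonal projector onto $\operatorname{row}A$. On the indicated event, therefore, $|\chi_{w_l}(A^+Az)-\chi_{w_l}(z)|\le\rho R$. So the mean vote given $U$ is

$$\frac\kappa\Lambda\big(\operatorname{Re}F(z,U)+\zeta\big),\qquad|\zeta|\le\Lambda\rho R\le\tfrac14.$$

If $|F(z,U)-g|\le1/4$, this mean has the sign of $g$ and modulus at least $\kappa/(2\Lambda)$. Hoeffding's inequality gives (3), and Markov's inequality bounds its first term. ∎

**Lemma 3 (Kernel votes).** *Suppose a randomized classifier $e$ outputs $\operatorname{Sign}S_h$ with probability at least $1-\delta$ on every input with $|S_h|\ge1$. It is universally consistent if $\delta\to0$, $h\to0$ and $nh^N\to\infty$. Under AS.2 and AS.3, for $h\le1$,*

$$\mathcal R(e)-\mathcal R^*\le\delta+C_1(2h)^\beta+3\sqrt{C_2h^{-D}/n}.$$

*Proof.* Put $f=f^*(\mathscr X)$, $S=S_h(\mathscr X)$ and $H=\sum_iK_h(\mathscr X-\mathscr X_i)$. The excess risk is $\mathbb E[|f|\,\mathbb I\{ef<0\}]$. Outside an event of probability at most $\delta$, the inequality $ef<0$ implies $S\operatorname{Sign}f<1$, and hence $|f|H\le|S-fH|+1$. Since $|f|\le1$,

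$$\mathcal R(e)-\mathcal R^*\le\delta+\mathbb E\,\frac{|S-fH|+2}{H+1}.\tag{4}$$

Partition the support into $\mathcal N$ Borel cells of diameter at most $h$. If $\mathscr X$ lies in a cell of mass $a>0$, then $H$ dominates a $\operatorname{Bin}(n,a)$ variable. The conditional mean of $1/(H+1)$ is then at most $1/(na)$. Summing over cells gives $\mathbb E(H+1)^{-1}\le\mathcal N/n$. We can always take $\mathcal N=O(h^{-N})$.

Next, $|S-fH|/(H+1)\le|S/H-f|$, with $0/0=0$. A kernel regression estimate whose kernel lies between the indicators of two centred balls is universally $L^2$-consistent when $h\to0$ and $nh^N\to\infty$ (Györfi et al., 2002, Theorem 5.1). With (4), this proves consistency.

Under AS.2, conditioning on all the tensors bounds the mean of $|S-fH|$ by $\sqrt H+C_1(2h)^\beta H$. The expectation in (4) is thus at most $C_1(2h)^\beta+3\,\mathbb E(H+1)^{-1/2}$. Jensen's inequality and AS.3 finish the proof. ∎

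### A.2 Proof of Proposition 1

Let $A$ consist of the first $r$ columns of $\mathbf A^{(1)}$. The projected tensor, and indeed each projected CP factor, is a function of $A\mathbf G$. Since $P_1<r$, there is a unit vector $\mathbf v\in\ker A$. The reflection $\mathbf H=\mathbf I-2\mathbf v\mathbf v^T$ satisfies $A\mathbf H=A$. By Haar invariance,

$$(A\mathbf G,\det\mathbf G)\overset{\text{law}}=(A\mathbf H\mathbf G,\det\mathbf H\mathbf G)=(A\mathbf G,-\det\mathbf G).$$

So $y$ is a fair sign independent of $A\mathbf G$. Conditioning on the training data and the auxiliary randomness shows that each voter has risk $1/2$. Also $\mathbb E[yF(\mathscr X)]=0$, and Jensen's inequality gives the last claim. ∎

### A.3 Proof of Theorem 1

**(a) implies (b).** Let $\mathcal S$ be the set of continuous functions of $(z,u)\in Z\times\mathbb R/2\pi\mathbb Z$ that are $\Delta_p$-limits of wave sums with frequencies in $\mathbb R\Omega$. This is a linear space. It is closed under multiplication by $e^{\mathrm iku}$ and under $\Delta_p$-limits that are continuous, in particular under uniform limits. Define the cone

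$$\mathcal C=\{w\in\mathbb R^N:\chi_{tw}\in\mathcal S\text{ for all }t\in\mathbb R\}.$$

It contains $\Omega$.

*Step 1: $\mathcal C$ is a real algebraic set.* We claim that $w\in\mathcal C$ if and only if $\langle w,\cdot\rangle^k\in\mathcal S$ for all $k\ge0$. In one direction, $\langle w,\cdot\rangle^k$ is the uniform limit of $((\chi_{tw}-1)/(\mathrm it))^k$ as $t\to0$, and this function is a linear combination of the $\chi_{jtw}$. In the other direction, use the Taylor series of $\chi_{tw}$.

For each $k$, the homogeneous polynomials of degree $k$ whose restrictions lie in $\mathcal S$ form a linear subspace. Membership of $\langle w,\cdot\rangle^k$ in this subspace is a system of polynomial equations in $w$.

*Step 2: $\mathcal C$ contains the velocity of every smooth curve in $\mathcal C$.* Let $\gamma$ be such a curve, with $\gamma(0)=W$ and $\gamma'(0)=\xi$. For fixed $k\ne0$ and large $\lambda$, the vector

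$$w_k=k\lambda\,\gamma\big(1/(k\lambda)\big)=k\lambda W+\xi+o(1)$$

lies in $\mathcal C$. The wave sum of Lemma 1 therefore lies in $\mathcal S$. Let $\lambda\to\infty$ and then $J\to\infty$. By (2), $\chi_\xi\in\mathcal S$. Rescaling the parameter of the curve gives $\chi_{t\xi}\in\mathcal S$ for every $t$, so $\xi\in\mathcal C$.

*Step 3: $\mathcal C$ is a finite union of linear subspaces.* We use the following standard facts (Bochnak, Coste and Roy, 1998, Sections 2.8 and 3.3). A real algebraic set has finitely many irreducible components. A proper algebraic subset of an irreducible set $Y$ has smaller dimension. Outside a proper algebraic subset, $Y$ is a smooth manifold of dimension $\dim Y$.

Let $Y$ be a component of $\mathcal C$. By irreducibility, it has such a smooth point $W$ that lies on no other component. Let $E$ be the tangent space of $Y$ at $W$, viewed as a linear subspace. Step 2 gives $E\subset\mathcal C$. Near $W$ the sets $\mathcal C$ and $Y$ agree, so the curve $(1+t)W$ shows that $W\in E$.

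Being irreducible, $E$ lies in one component of $\mathcal C$. That component contains $W$, so it is $Y$. Since $\dim E=\dim Y$, we get $E=Y$.

By (a), one of these finitely many subspaces is $\mathbb R^N$. Thus $\mathcal S$ contains every $\chi_w$. By the Stone–Weierstrass theorem it contains every continuous function on $Z$.

**(b) implies (c), and (c) implies (d).** Take $Z=\mathbf B$ and $f$ continuous. By Fubini's theorem, some $u$ satisfies $\int|F(z,u)-f(z)|^p\,d\mu\le\epsilon\mu(\mathbf B)$. The function $F(\cdot,u)$ is a sum of ridge functions with directions in $\Omega$, and so is its real part. Continuous functions are dense in $L^p(\mu)$, which gives (c). They are also dense for convergence in measure, so (c) gives (d).

**(d) implies (a).** Suppose $\Omega\subset\bigcup_{i\le s}V_i^\perp$, where $V_i\ne0$ and $\sum_i\|V_i\|\le1/2$. For $\|z\|\le1/2$ put

$$\mathcal Df(z)=\sum_{S\subset\{1,\dots,s\}}(-1)^{|S|}f\Big(z+\sum_{i\in S}V_i\Big).$$

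This operator annihilates $\mathcal M(\Omega)$ and is continuous for convergence in Lebesgue measure. It multiplies $e^{\langle a,z\rangle}$ by $\prod_i(1-e^{\langle a,V_i\rangle})$, which is nonzero for generic $a$. So (d) fails. ∎

### A.4 Proof of Theorem 2

**(a) implies (b).** Every voter knows the training labels. We may therefore treat the $2^n$ label vectors separately and use the largest resulting $b$. Fix the labels, and put $z=(\mathscr X,\mathscr X_1,\dots,\mathscr X_n)\in Z=\mathbf B^{n+1}$. A voter observes $\widetilde{\mathscr A}z$, where $\widetilde{\mathscr A}$ applies $\mathscr A$ to each block. Let

$$\Omega=\bigcup_{\mathscr A\in\operatorname{supp}\nu}\operatorname{row}\widetilde{\mathscr A}.$$

Suppose $\Omega$ were covered by hyperplanes $\widetilde V_1^\perp,\dots,\widetilde V_s^\perp$. A real vector space is not a finite union of proper subspaces, so each $\widetilde{\mathscr A}$ would annihilate some $\widetilde V_i$. Choosing one nonzero block of each $\widetilde V_i$ would contradict AS.1.

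Theorem 1 now gives a wave sum $F$ with frequencies in $\Omega$ and $\Delta_{1/3}(F-g/\eta)<\delta/4$. We may assume that it has at least one term. Each frequency has the form $w_l=\widetilde{\mathscr A}_l^{\,T}a_l$ with $\mathscr A_l\in\operatorname{supp}\nu$, and

$$\operatorname{dist}(w_l,\operatorname{row}\widetilde{\mathscr A})\le\|\mathscr A-\mathscr A_l\|_{\rm op}\|a_l\|.$$

Take $l$ independent of $\mathscr A$ in Lemma 2. By the definition of the support, every $\kappa_l$ is positive. For all large $b$, the bound (3) is at most $\delta$.

**(b) implies (c).** Take $g=S_h$, $h=n^{-1/(N+2)}$, $\eta=1$ and $\delta=1/n$, and apply Lemma 3.

**Failure of (a).** Let $V_1,\dots,V_s$ violate AS.1, and rescale them so that $\|V_i\|=3^{-i}$. The $2^s$ tensors $\mathscr X_S=\sum_{i\in S}V_i$ are distinct and lie in $\mathbf B$. Give them equal probabilities and labels $(-1)^{|S|}$. Then $\mathcal R^*=0$.

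Condition on the training data and the auxiliary randomness. Almost surely each $\mathscr A_m$ annihilates some $V_i$. Pairing $S$ with $S\triangle\{i\}$ gives $\sum_S(-1)^{|S|}v_m(\mathscr X_S)=0$. Hence the odd integers $(-1)^{|S|}\sum_mv_m(\mathscr X_S)$ sum to zero over $S$, and one of them is negative. The risk is at least $2^{-s}$, so (c) fails. ∎

### A.5 Proof of Proposition 2

**Lemma 4.** *There is a constant $C$, depending only on the format, with the following property. If $Q\ge2$ and $\|\xi\|\le Q$, some wave sum $F$ with rank-one frequencies and size at most $Q^C$ satisfies $\Delta_{1/3}(F-\chi_\xi)\le1/Q$ on $2\mathbf B$.*

*Proof.* Pad each mode with zeros to a length $2^{L_j}\ge2$, and identify the padded space with $(\mathbb R^2)^{\otimes L}$, where $L=\sum_jL_j$. A product of $L$ vectors of length two restricts to a rank-one tensor in the original format, without increase of norm. So it is enough to work in the padded space.

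Let $\mathcal V_j$ be the set of tensors $\mathbf a_1\otimes\cdots\otimes\mathbf a_j\otimes Y$ with $\mathbf a_i\in\mathbb R^2$ and $Y$ arbitrary. By downward induction on $j$, we prove the claim for $\xi\in\mathcal V_j$, with frequencies in $\mathcal V_L$ and an exponent $C^{(j)}$. For $j=L$ take $F=\chi_\xi$ and $C^{(L)}=1$.

For $j<L$, write $\xi=a\otimes(\mathbf e_1\otimes Y_1+\mathbf e_2\otimes Y_2)$, where $a$ is the product of the first $j$ factors. Set

$$W=a\otimes\mathbf e_2\otimes Y_1,\qquad W'=a\otimes\mathbf e_1\otimes Y_2.$$

Both have norm at most $Q$. For $t\ne0$,

$$\xi+tW+W'/t=a\otimes(\mathbf e_1+t\mathbf e_2)\otimes(Y_1+Y_2/t)\in\mathcal V_{j+1}.$$

Apply Lemma 1 with

$$J=\lceil(9Q)^3\rceil,\qquad\lambda=108JQ^4,\qquad w_k=\xi+k\lambda W+W'/(k\lambda).$$

By (2), the error is at most $3J^{-1/3}+(4JQ/\lambda)^{1/3}\le2/(3Q)$.

The frequencies $w_k$ have norm at most $Q'=Q(2+J\lambda)$, and $6JQ\le Q'\le Q^{38}$. Replace each $\chi_{w_k}$ using the induction hypothesis with parameter $Q'$. Its coefficient has modulus at most one, so subadditivity adds at most $2J/Q'\le1/(3Q)$ to the error. This step needs no independence, and the same angle is used at every level.

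The resulting wave sum has size at most $(Q')^{C^{(j+1)}+1}$. So $C^{(j)}=38(C^{(j+1)}+1)$ works. Finally, $\mathcal V_0$ is the whole space. ∎

*Proof of Proposition 2.* The function $K_h$ is $n$-Lipschitz and supported in $2\mathbf B\subset(-\pi,\pi)^N$. Extend it periodically and take its product Fejér mean of order $J$. This mean has at most $(2J)^N$ terms, coefficients of modulus at most one, and frequencies of norm at most $J\sqrt N$.

By the Cauchy–Schwarz inequality, $\frac1{2\pi}\int_{-\pi}^\pi|\theta|\Phi_J(\theta)\,d\theta\le\pi/\sqrt J$. The uniform error of the Fejér mean is therefore at most $\pi Nn/\sqrt J$. With $J=\lceil(512\pi Nn^7)^2\rceil$, its cube root is at most $1/(8n^2)$.

Now apply Lemma 4 to each term with $Q=8n^2(2J)^N$. This adds at most $1/(8n^2)$ to the $\Delta_{1/3}$-error. Both $J$ and $Q$ are bounded by powers of $n$ that depend only on the format, and hence so is the size. ∎

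### A.6 Proofs of Theorem 3 and Proposition 3

*Proof of Theorem 3.* Constants in this proof depend only on the format. Fix the labels and define, on $Z=\mathbf B^{n+1}$,

$$F(z,u)=\sum_{i=1}^ny_i\widetilde K(\mathscr X-\mathscr X_i,u).$$

Then $\Delta_{1/3}(F-S_h)\le1/(4n)$. The terms of $F$ are indexed by pairs $(i,l)$. The corresponding frequency has $w_l$ in the test block, $-w_l$ in block $i$, and zeros elsewhere. Its distance from $\operatorname{row}\widetilde{\mathscr A}$ is $\sqrt2\operatorname{dist}(w_l,\mathbb RW)$.

Apply Lemma 2 with $\Lambda=n\Lambda_0$, $R=\sqrt{n+1}$ and $\rho=\sqrt2\rho_0\le1/(4\Lambda R)$, drawing the index independently of $W$. Averaging the score $\sigma$ over the uniform index $i$ does not change the law of the vote at a given input and angle. After this averaging, the voter is exactly that of Algorithms 1 and 2.

It remains to bound $\kappa$. Write $w_l=\|w_l\|\,\mathbf u_1\otimes\cdots\otimes\mathbf u_d$ with unit factors. Telescoping gives

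$$\operatorname{dist}(w_l,\mathbb RW)\le\|w_l\|\sum_j\big\|\mathbf u_j-\mathbf a_j/\|\mathbf a_j\|\big\|.$$

A spherical cap of radius $t\le1$ in $\mathbb R^{I_j}$ has probability at least $ct^{I_j-1}$. Since $\|w_l\|$ and $1/\rho_0$ are bounded by powers of $n$, so is $1/\kappa$. The same is true of $\Lambda$.

For a large enough $C$ and $b\ge n^C$, each term of (3) is at most $1/(2n)$. This proves the first assertion. Lemma 3 with $\delta=1/n$ gives (i) and (ii). ∎

*Proof of Proposition 3.* After discarding at most two observations, write the sample size as $3n$. Train on the first $n$ observations, and split the other $2n$ labels into pairs. Following von Neumann, read one bit from the order of each unequal pair. Given which pairs are unequal, these bits are independent and fair. They are independent of the first $n$ observations and of the test pair, and every voter knows them.

Suppose there are at least $s=\lceil n^{1/4}\rceil$ bits. Use the first $s$ as the binary digits of $U'/(2\pi)$, and run the algorithm with $U'$ in place of $U$. We can couple $U'$ with a uniform $U$ so that $|U-U'|\le2\pi2^{-s}$. The Lipschitz constant of $F$ in $u$ is bounded by a power of $n$. Hence $\mathbb E|F(z,U')-S_h|^{1/3}=O(1/n)$ uniformly in $z$. Lemmas 2 and 3 apply with $\delta=O(1/n)$.

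If there are fewer bits, every voter outputs the more frequent of the $2n$ labels, with ties broken in a fixed way. Let $a$ be the probability of the rarer class.

- If $a\ge n^{-1/2}$, the number of bits is binomial with mean at least $\sqrt n$. This branch then has probability $O(e^{-c\sqrt n})$.
- If $a<n^{-1/2}$, the more frequent label has risk at most $a+O(e^{-cn})$.

So this branch adds $O(n^{-1/2})$ to the excess risk, uniformly over distributions. This is smaller than the rate in (ii). ∎

### A.7 Proof of Theorem 4

**(i)** Given $(T_n,U,\mathscr X,y)$, the signs $yv_m(\mathscr X)$ are i.i.d. Call their conditional mean $\Gamma$. Proposition 1 gives $\mathbb E\Gamma=0$.

Let $\psi(t)$ be the probability that $b$ independent signs with mean $t$ have a negative sum. Then $\psi$ is decreasing, $\psi(0)=1/2$, and the risk is $\epsilon=\mathbb E\psi(\Gamma)$. If $p_t$ is the joint mass function of these signs, the Cauchy–Schwarz inequality gives, for $t\ge0$,

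$$2\psi(t)=\sum\min(p_t,p_{-t})\ge\frac12\Big(\sum\sqrt{p_tp_{-t}}\Big)^2=\frac12(1-t^2)^b.$$

Put $t_0=\sqrt{\log b/(8b)}$. Since $t_0^2\le1/2$, we get $\psi(t_0)\ge\frac14e^{-2bt_0^2}=\frac14b^{-1/4}$.

Suppose $\epsilon\le t_0/4$. Then

$$\mathbb P(\Gamma\le0)\le2\epsilon\le\frac{t_0}2,\qquad\mathbb P(\Gamma\le t_0)\le4b^{1/4}\epsilon\le\sqrt{\frac{\log b}{8\sqrt b}}<\frac12.$$

It follows that $\mathbb E\Gamma\ge t_0\,\mathbb P(\Gamma>t_0)-\mathbb P(\Gamma\le0)>0$, a contradiction. Therefore $\epsilon>t_0/4\ge\frac1{12}\sqrt{\log b/b}$.

**(ii)** By the Stone–Weierstrass theorem, there is a real-valued sum $g=\sum_{j\le M}a_j\chi_{\xi_j}$ with $yg(\mathscr X)\ge1$ almost surely. Put $a=\sum_j|a_j|$ and $P=\min(P_1,P_2)$.

Each matrix $\xi_j$ has rank at most $2P$, so it can be written as $\mathbf L_1\mathbf R_1^T+\mathbf L_2\mathbf R_2^T$ with factors of $P$ columns. For $t\ne0$, the matrix

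$$w_j(t)=(\mathbf L_1+t\mathbf L_2)(\mathbf R_1+\mathbf R_2/t)^T=\xi_j+tW_j+W_j'/t$$

has rank at most $P$. Here $W_j=\mathbf L_2\mathbf R_1^T$ and $W_j'=\mathbf L_1\mathbf R_2^T$. Since $\langle\mathbf L\mathbf R^T,\mathscr X\rangle=\operatorname{tr}(\mathbf L^T\mathscr X\mathbf R)$, each $w_j(t)$ lies in the row space of a mode-wise projection of size $P_1\times P_2$.

Let $\delta=4a\sqrt{\log b/b}$. If $\delta>1$ the claim is trivial. Otherwise let $\tau$ be the periodic tent function given on $[-\pi,\pi]$ by

$$\tau(\theta)=\frac2\delta\Big(1-\frac{|\theta|}{\pi\delta}\Big)_+.$$

It has mean one and is supported on a fraction $\delta$ of the circle. Its Fourier coefficients are nonnegative and sum to $\tau(0)=2/\delta$. Define

$$F(z,u)=-\sum_{j\le M}a_j\sum_{0<|k|\le J}\hat\tau(k)e^{\mathrm iku}\chi_{w_j(k\lambda)}(z).$$

Choose $J$ large and then $\lambda$ large. Then, uniformly in $z\in\mathbf B$ and $u$, the sum $F$ is within $1/4$ of

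$$\sum_ja_j\chi_{\xi_j}(z)\big[1-\tau(u+\lambda\langle W_j,z\rangle)\big].$$

For each $z$, this expression at $u=U$ equals $g(z)$ with probability at least $1-M\delta$. The coefficients of $F$ have total modulus $\Lambda\le2a/\delta$.

Draw a term of $F$ with probability proportional to the modulus of its coefficient, and use a mode-wise projection whose row space contains its frequency. This defines the law $\nu$, and Lemma 2 applies with $\kappa=1$. The risk is at most

$$M\delta+\exp\Big(-\frac{b\delta^2}{32a^2}\Big)=4aM\sqrt{\frac{\log b}b}+\frac1{\sqrt b}\le(4aM+1)\sqrt{\frac{\log b}b}.\qquad∎$$
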